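\documentclass[11pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\newcommand{\cW}{\mathcal W}
\newcommand{\cU}{\mathcal U}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\vt}{\vartheta}
\newcommand{\HS}{\mathrm{HS}}
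\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\title[Hidden switching diffusions at a fixed mesh]{Identification and Minimax Estimation of Hidden Switching Diffusions at a Fixed Mesh}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We show that the coefficients of a switching diffusion can be recovered nonparametrically without observing the regime and without shrinking the sampling mesh. The model is elliptic on $\R^d$, has periodic coefficients and state-dependent switching, and need not be reversible. If the regimes have almost everywhere distinct diffusion matrices, the law of the positions at any one fixed mesh determines the number of regimes and, up to relabeling, every drift, diffusion matrix, and switching intensity. The proof rests on a rigidity property of the invariant subspaces of a single transition operator. A minimum-distance estimator is consistent at every mesh. Outside a discrete set of meshes it attains the rate $n^{-s/(2s+d+4)}$ for $C^s$ intensities. This rate is locally minimax, even among estimators that observe the regimes at the sampling times.
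\end{abstract}
\maketitle

\section{Introduction}

Switching diffusions describe a continuous state whose dynamics depend on a discrete mode, such as a price under changing market conditions or a particle alternating between free and bound motion. Their general theory is developed in \cite{YZ}. We consider
\begin{equation}\label{eq:model}
\begin{aligned}
dX_t&=b_{\Lambda_t}(X_t)\,dt+\sigma_{\Lambda_t}(X_t)\,dW_t,\\
\Pp(\Lambda_{t+u}=j\mid\mathcal F_t)&=q_{ij}(X_t)\,u+o(u)\quad\text{on }\{\Lambda_t=i\},\ j\ne i,
\end{aligned}
\end{equation}
where $X_t\in\R^d$, $\Lambda_t\in S=\{1,\dots,m\}$, $W$ is a Wiener process, and $a_i=\sigma_i\sigma_i^\top$.

Cheng \cite{C1} estimates the semigroup blocks
\[
P_\Delta^{ij}g(x)=\E_{(x,i)}\bigl[g(X_\Delta)\one_{\{\Lambda_\Delta=j\}}\bigr]
\]
from observations of $(X,\Lambda)$, and recovers the primitive coefficients $(a,b,q)$ by differencing the blocks as $\Delta\to0$. This requires regime labels and a vanishing mesh, and applications often provide neither. We ask what can be learned from the positions $Y_k=X_{k\Delta}$ alone, with $\Delta$ fixed.

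There are two obstacles. First, the law of $(Y_k)$ does not change when the block kernel $p_\Delta(x,y)$ is replaced by $G(x)p_\Delta(x,y)G(y)^{-1}$, where $G$ is any invertible matrix field with row sums one. Second, even a known transition operator can have several generators. This aliasing occurs both for finite chains \cite{SS} and for linear diffusions \cite{Ph,HSa}. For elliptic models with periodic coefficients we obtain the following results.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item At every mesh, the law of $(Y_k)$ determines the joint law of the positions and the unobserved spot covariances $a_{\Lambda_{k\Delta}}(Y_k)$ (Theorem~\ref{thm:spot}).
\item If the $a_i$ are distinct almost everywhere, it determines $m$ and, up to relabeling, all of $(a,b,q)$ (Theorem~\ref{thm:ident}).
\item For such models there is a consistent estimator at every mesh. Outside a discrete set of meshes, the local minimax rate for $C^s$ intensities is $n^{-s/(2s+d+4)}$, whether or not the regimes are observed (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
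\end{enumerate}

We know of no earlier nonparametric identification theorem or convergence rate for \eqref{eq:model} with hidden regimes and a fixed mesh. The closest result is \cite{C2}, which proves local asymptotic normality for parametric models with hidden regimes when $n\Delta_n^2\to0$. There, regimes with distinct covariances can be hidden without loss of information, because local quadratic variation reveals them. At a fixed mesh the regime path cannot be reconstructed. Exact Bayesian and likelihood algorithms for parametric hidden switching diffusions are given in \cite{SF}. The fixed-mesh theory for ordinary diffusions in \cite{HS,GHR,Ni} uses Markov observations, and obtains identification from self-adjointness. Identification theorems for discrete-time models with hidden regimes \cite{GCR,BWL} assume linear independence or a specific form of the one-step conditional laws, and do not concern a continuous-time generator.

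Several tools are borrowed. Comparing two hidden Markov models through an invariant subspace, and factoring moments into past and future parts, are familiar for finite chains \cite{IAK,HKZ}. The commutation of a generator with its transition operator is exploited in \cite{HS}, and eigenfunctions are used to recover coefficients in \cite{GHR}. We also use Keldysh's theorems \cite{GK}, wave packets \cite{Zw}, and the correctors of periodic homogenization \cite{BLP}. Two ingredients are specific to this problem. The first is that every invariant subspace of $P_\Delta$ asymptotically reduces the second-order part of the generator. This takes over the role of quadratic variation. The second is that the backward and forward equations together give an elliptic equation for the field $G$. This is why hiding the regimes does not change the rate.

Sections~\ref{sec:model} and~\ref{sec:prelim} set up the model and prove the rigidity property. Section~\ref{sec:ident} treats identification and Section~\ref{sec:est} estimation. Sections~\ref{sec:ex} and~\ref{sec:disc} contain counterexamples and a discussion of scope. Two auxiliary results are placed in the appendix.

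\section{Model and observation scheme}\label{sec:model}

Periodic means $\mathbb Z^d$-periodic, and $\T^d=\R^d/\mathbb Z^d$. Function spaces are over $\T^d$ unless another domain is shown. We write $a:\nabla^2=\sum_{k,l}a^{kl}\partial_k\partial_l$ and $\one=(1,\dots,1)^\top$, and $e_1,\dots,e_m$ are the coordinate vectors. Constants implicit in $\lesssim$ may depend on the fixed mesh.

\subsection*{Hybrid switching diffusion}
A model is a collection $\vt=(a_i,b_i,q_{ij})$ with any number $m\ge1$ of regimes. Put $q_{ii}=-\sum_{j\ne i}q_{ij}$ and $Q=(q_{ij})$. Viewing a function of $(x,i)$ as a column vector, the generator is
\[
\cL=\diag(\mathscr L_1,\dots,\mathscr L_m)+Q,\qquad \mathscr L_i=\tfrac12a_i:\nabla^2+b_i\cdot\nabla .
\]
Its semigroup is $(P_tf)_i=\sum_jP_t^{ij}f_j$. We let both act on $\cH=L^2(\T^d;\mathbb C^m)$ and write $P=P_\Delta$.

\subsection*{Observation scheme}
The pair $(X_0,\Lambda_0)$ takes values in $[0,1)^d\times S$ and has the invariant density $\varpi=(\varpi_i)$ of the process reduced modulo $\mathbb Z^d$. The data are
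\[
Y_k=X_{k\Delta}\in\R^d,\qquad k=0,\dots,n.
\]
The positions are not reduced modulo $\mathbb Z^d$. Their increments are encoded by the bounded operators on $\cH$ given by
\[
(P_{[\eta]}f)_i(x)=\E_{(x,i)}\bigl[e^{\ii\eta\cdot(X_\Delta-x)}f_{\Lambda_\Delta}(X_\Delta)\bigr],\qquad\eta\in\R^d .
\]
Note that $P_{[0]}=P$.

\section{Assumptions and preliminaries}\label{sec:prelim}

\begin{assumption}[Coefficient regularity]\label{A1}
The functions $a_i,b_i,q_{ij}$ are periodic and $C^2$, each $a_i(x)$ is positive definite, and $q_{ij}\ge0$ for $i\ne j$. The directed graph with edges $\{i\to j:i\ne j,\ q_{ij}\not\equiv0\}$ is strongly connected.
\end{assumption}

\begin{assumption}[Distinct diffusion matrices]\label{A2}
For $i\ne j$, one has $a_i(x)\ne a_j(x)$ for almost every $x$.
\end{assumption}

Thus the volatilities of two regimes may cross, and the intensities may vanish on open sets. We use the following standard consequences of Assumption~\ref{A1}; see \cite{Fr,Lu} for the parabolic theory.
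\begin{enumerate}[label=(P\arabic*),leftmargin=2.8em]
\item The operators $\cL$ and $\cL^*$ have domain $H^2$, with graph norms equivalent to the $H^2$ norm, and $\cL^2$ has domain $H^4$. Their semigroups are compact for $t>0$ and holomorphic in $\re t>0$. In particular, $P_t$ and $P_t^*$ have dense range.
\item The blocks have densities $p_t^{ij}(x,y)$ on $\R^d\times\R^d$. These are continuous and strictly positive for $t>0$, and obey Gaussian upper bounds. Hence $P_t$ maps $\cH$ boundedly into $C^0$, and $P_tf\to f$ uniformly for continuous $f$ as $t\downarrow0$. By Doeblin's condition, $\varpi$ is unique, continuous, and positive, and the reduced process is uniformly exponentially ergodic.
\end{enumerate}

\subsection*{Invariant subspaces of the sampled semigroup}
The rest of this section uses neither Assumption~\ref{A2} nor strong connectivity. It therefore applies to the direct sum of two models. Put
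\[
A=\diag\bigl(1-\tfrac12\operatorname{div}(a_i\nabla)\bigr),\qquad \alpha_i(x,\xi)=\tfrac12\xi^\top a_i(x)\xi .
\]
The operator $A\ge1$ is self-adjoint. Let $\mu_k$ be its eigenvalues and $E_r$ its spectral projection for $[0,r]$. Weyl's law gives $\tr E_r\sim c_Ar^{d/2}$ with $c_A>0$. The operator $\cL+A$ has order one, and its first-order part is real and diagonal. Integration by parts therefore gives
\begin{equation}\label{eq:repart}
|\re\langle(\cL+A)f,f\rangle|\lesssim\|f\|^2,\qquad f\in H^2.
\end{equation}

Let $V_r$ be the span of the generalized eigenvectors of $\cL$ whose eigenvalues satisfy $\re\lambda\ge-r$. Define $V_r'$ in the same way for $\cL^*$. Let $\mathsf R_r$ be the Riesz projection of $P$ for its eigenvalues of modulus at least $e^{-r\Delta}$. By spectral mapping for compact semigroups, $V_r$ and $V_r'$ are the ranges of $\mathsf R_r$ and $\mathsf R_r^*$. Denote the \emph{orthogonal} projections onto them by $F_r$ and $F_r'$.

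\begin{lemma}[Comparison of spectral subspaces]\label{lem:compare}
In the Hilbert--Schmidt norm, as $r\to\infty$,
\[
\|F_r-E_r\|_\HS^2+\|F_r'-E_r\|_\HS^2=o(r^{d/2}).
\]
\end{lemma}

\begin{proof}
By Keldysh's theorem (Lemma~\ref{lem:keldysh}), $\dim V_r\sim c_Ar^{d/2}$. Thus the numbers $-\re\lambda$ and the numbers $\mu_k$ have asymptotically equal counting functions. Computing the trace of $\cL|_{V_r}$ in an orthonormal basis and using \eqref{eq:repart}, we get
\[
\tr(F_rAF_r)=\sum_{\re\lambda\ge-r}(-\re\lambda)+O(r^{d/2})=\sum_{\mu_k\le r}\mu_k+o(r^{1+d/2}).
\]
Let $f_k\in[0,1]$ be the diagonal entries of $F_r$ in an orthonormal eigenbasis of $A$, and put $d_k=f_k-\one_{\{\mu_k\le r\}}$. We have shown that $\sum d_k=o(r^{d/2})$ and $\sum\mu_kd_k=o(r^{1+d/2})$. Since $(\mu_k-r)d_k\ge0$ for every $k$, it follows that
\[
\sum_k|\mu_k-r|\,|d_k|=o(r^{1+d/2}).
\]
Hence, for each $\varepsilon>0$,
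\[
\|F_r-E_r\|_\HS^2=\sum_k|d_k|\le\#\{k:|\mu_k-r|\le\varepsilon r\}+o(r^{d/2}).
\]
Apply Weyl's law and let $\varepsilon\downarrow0$. The same proof applies to $\cL^*$.
\end{proof}

\begin{proposition}[Asymptotic reduction]\label{prop:rigid}
The relation $\|[B_r,E_r]\|_\HS^2=o(r^{d/2})$ holds in each of the following cases:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $(B_r)$ is a bounded family of operators commuting with $P$;
\item $B_r=\Pi$ is the orthogonal projection onto a closed subspace $\cW$ with $P\cW\subset\cW$.
\end{enumerate}
\end{proposition}

\begin{proof}
In case (a), $B_r$ commutes with $\mathsf R_r$. Hence $(1-F_r)B_rF_r=0$ and $F_r'B_r(1-F_r')=0$. Now use Lemma~\ref{lem:compare} and the identity
\[
[B_r,E_r]=(1-E_r)B_rE_r-E_rB_r(1-E_r).
\]

In case (b), the resolvent of $P$ preserves $\cW$ near infinity. It does so everywhere, because the resolvent set of a compact operator is connected. Thus $\mathsf R_r$ is block triangular with respect to $\cW\oplus\cW^\perp$. Its diagonal blocks are idempotent, so taking traces gives
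\[
\dim\mathsf R_r\cW+\dim\mathsf R_r^*\cW^\perp=\dim V_r .
\]
Here $\mathsf R_r\cW\subset\cW\cap V_r$ and $\mathsf R_r^*\cW^\perp\subset\cW^\perp\cap V_r'$. Let $M_r$ be the orthogonal projection onto the sum of these two mutually orthogonal spaces. It commutes with $\Pi$, and
\[
\|(1-E_r)M_r\|_\HS^2\le\|(1-E_r)F_r\|_\HS^2+\|(1-E_r)F_r'\|_\HS^2=o(r^{d/2}).
\]
Therefore
\[
\|M_r-E_r\|_\HS^2=\tr E_r-\dim V_r+2\|(1-E_r)M_r\|_\HS^2=o(r^{d/2}).
\]
The claim follows from $[\Pi,E_r]=[\Pi,E_r-M_r]$.
\end{proof}

\subsection*{Wave packets and symbols}
Put $h=r^{-1/2}$, and fix $\gamma\in C_c^\infty(\R^d)$ of $L^2$ norm one. Let $\gamma^h_{x,\xi}$ be the periodization of
\[
y\mapsto h^{-d/4}\gamma\bigl((y-x)/\sqrt h\bigr)e^{\ii\xi\cdot(y-x)/h}.
\]
We say that a family $(B_r)$ has the matrix \emph{symbol} $\beta(x,\xi)$ if, for almost every $(x,\xi)$ and all $j$,
\[
\|B_r(\gamma^h_{x,\xi}e_j)-\gamma^h_{x,\xi}\beta(x,\xi)e_j\|\to0 .
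\]
Symbols of bounded families multiply. Three examples will be used.
\begin{itemize}[leftmargin=1.6em]
\item Multiplication by a bounded measurable matrix field has that field as its symbol, by Lebesgue differentiation.
\item If $Z$ is a second-order operator with continuous coefficients, the symbol of $h^2Z$ is its second-order part with $\nabla$ replaced by $\ii\xi$. In particular, $h^2A$ and $-h^2\cL$ have symbol $\diag(\alpha_i)$.
\item The family $E_r$ has symbol $\diag(\one_{\{\alpha_i<1\}})$. Indeed, for a number $\alpha\ne1$ the spectral theorem gives
\begin{equation}\label{eq:quasi}
\|(E_r-\one_{\{\alpha<1\}})f\|\le|\alpha-1|^{-1}\|(h^2A-\alpha)f\|.
\end{equation}
\end{itemize}
Plancherel's theorem gives, for small $h$,
\[
(2\pi h)^d\|B\|_\HS^2=\sum_j\int_{\T^d}\int_{\R^d}\|B(\gamma^h_{x,\xi}e_j)\|^2\,d\xi\,dx .
\]
By Fatou's lemma, we conclude:
\begin{equation}\label{eq:fatou}
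\text{if $(B_r)$ has symbol $\beta$ and $\|B_r\|_\HS^2=o(r^{d/2})$, then $\beta=0$ a.e.}
\end{equation}
Consequently, if a family in Proposition~\ref{prop:rigid} has symbol $\beta$, then
\begin{equation}\label{eq:symbol}
\beta_{ij}(x,\xi)\bigl(\one_{\{\alpha_i(x,\xi)<1\}}-\one_{\{\alpha_j(x,\xi)<1\}}\bigr)=0\quad\text{a.e.}
\end{equation}
When $a_i(x)\ne a_j(x)$, the second factor is nonzero on a set of $\xi$ of positive measure.

Call a closed subspace of $\cH$ a \emph{module} if it is stable under multiplication by scalar functions in $L^\infty(\T^d)$. Stability under the characters $e^{2\pi\ii k\cdot x}$, $k\in\mathbb Z^d$, is enough.

\begin{corollary}[Splitting of invariant modules]\label{cor:module}
Let $\cW$ be a module invariant under $P$ or under $P^*$. Then $\cW$ is stable under multiplication by $\diag\bigl(g(x,a_i(x))\bigr)$ for every bounded Borel function $g$ on $\T^d\times\R^{d\times d}$.
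\end{corollary}

\begin{proof}
Replacing $\cW$ by $\cW^\perp$ if necessary, assume $P\cW\subset\cW$. The orthogonal projection $\Pi$ commutes with all scalar multiplications, so it is multiplication by a bounded matrix field. By \eqref{eq:symbol}, $\Pi_{ij}(x)=0$ for almost every $x$ with $a_i(x)\ne a_j(x)$. Thus $\Pi$ commutes with the stated multipliers.
\end{proof}

\section{Fixed-mesh identification from positions}\label{sec:ident}

Throughout this section $\Delta>0$ is arbitrary. Objects attached to a second model $\tilde\vt$, with $\tilde m$ regimes, carry a tilde.

\begin{theorem}[Identification of the spot-covariance law]\label{thm:spot}
Let $\vt$ and $\tilde\vt$ satisfy Assumption~\ref{A1}. If $(Y_k)_{k\ge0}$ has the same law under both models, then so does $\bigl(Y_k,a_{\Lambda_{k\Delta}}(Y_k)\bigr)_{k\ge0}$.
\end{theorem}

\begin{proof}
Work with the direct sum of the two models, which has $m+\tilde m$ regimes. Let $\cW$ be the closed span of all functions
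\begin{equation}\label{eq:word}
g_0P_{[\eta_1]}g_1\cdots P_{[\eta_k]}g_k\one,\qquad k\ge0,\quad g_l\in L^\infty(\T^d),\quad\eta_l\in\R^d .
\end{equation}
This is a $P$-invariant module, and it is stable under every $P_{[\eta]}$. The integral of \eqref{eq:word} against $(\varpi,-\tilde\varpi)$ is the difference between the two expectations of
\[
g_0(Y_0)\prod_{l=1}^ke^{\ii\eta_l\cdot(Y_l-Y_{l-1})}g_l(Y_l).
\]
Hence $(\varpi,-\tilde\varpi)\perp\cW$. By Corollary~\ref{cor:module}, \eqref{eq:word} stays in $\cW$ when each $g_l$ is replaced by $\diag(g_l(x,a_i(x)))$. The two expectations therefore still agree when $g_l(Y_l)$ is replaced by $g_l(Y_l,a_{\Lambda_{l\Delta}}(Y_l))$. Since $Y_0\in[0,1)^d$, these expectations determine the joint law.
\end{proof}

\begin{theorem}[Identification of the primitive coefficients]\label{thm:ident}
Let $\vt$ satisfy Assumptions~\ref{A1} and~\ref{A2}, and let $\tilde\vt$ satisfy Assumption~\ref{A1}. Suppose $(Y_k)_{k\ge0}$ has the same law under both models. Then $\tilde m\ge m$. If $\tilde m=m$, there is a permutation $\tau$ of $S$ such that
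\[
\tilde a_{\tau i}=a_i,\qquad\tilde b_{\tau i}=b_i,\qquad\tilde q_{\tau i,\tau j}=q_{ij}\qquad\text{on }\R^d .
\]
In particular, if both models satisfy Assumption~\ref{A2}, they coincide up to relabeling.
\end{theorem}

\begin{proof}
\emph{Step 1: diffusion matrices and blocks.}
Theorem~\ref{thm:spot} at time zero gives
\[
\sum_{i\le m}\varpi_i(x)\delta_{a_i(x)}=\sum_{j\le\tilde m}\tilde\varpi_j(x)\delta_{\tilde a_j(x)}\quad\text{for a.e. }x.
\]
The left side has $m$ atoms, so $\tilde m\ge m$. Assume $\tilde m=m$. Matching the atoms defines a periodic measurable family of permutations $\tau_x$. The theorem at times $0$ and $\Delta$ then gives
\[
\tilde p_\Delta^{\,\tau_xi,\tau_yj}(x,y)=p_\Delta^{ij}(x,y)\quad\text{for a.e. }(x,y)\in\R^d\times\R^d .
\]
Thus $GP=\tilde PG$, where $G(x)e_i=e_{\tau_xi}$. By (P2), $Gf$ has a continuous version for every $f\in P\cH$.

The space $P\cH$ is uniformly dense in $C^0$. Indeed, for $0<t<\Delta$ it equals $P_t(P_{\Delta-t}\cH)$, which is uniformly dense in $P_t\cH$ by (P1) and (P2), and we may let $t\downarrow0$. So each column $Ge_i$ has a continuous version. Since it takes finitely many values, it is constant. After relabeling,
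\begin{equation}\label{eq:same}
\tilde a_i=a_i,\qquad\tilde\varpi=\varpi,\qquad\tilde p_\Delta=p_\Delta\ \text{ on }\R^d\times\R^d .
\end{equation}

\emph{Step 2: switching intensities.}
Put $v_i=\tilde b_i-b_i$, $R=\tilde Q-Q$, and
\[
D=\tilde\cL-\cL=\diag(v_i\cdot\nabla)+R,\qquad Z=[\cL,D].
\]
Both generators commute with $P$ on $H^2$, and hence so does $D$. The operator $Z$ has order two and continuous coefficients. It commutes with $P$ on $H^4$, and by density on $H^2$. For $i\ne j$, the second-order part of $Z_{ij}$ is $\frac12R_{ij}(a_i-a_j):\nabla^2$.

By (P1), the family $B_r=h^2Z(1-h^2\cL)^{-1}$ is bounded for small $h$. It commutes with $P$. The identity $B_r(1-h^2\cL)=h^2Z$ shows that it has a symbol, with off-diagonal entries
\[
R_{ij}(x)\,\frac{\alpha_j(x,\xi)-\alpha_i(x,\xi)}{1+\alpha_j(x,\xi)} .
\]
By \eqref{eq:symbol} and Assumption~\ref{A2}, $R_{ij}=0$ for $i\ne j$. Since $R\one=0$, we get $R=0$.

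\emph{Step 3: the drift differences generate isometries.}
Let $\varphi_t^i$ be the flow of $v_i$ on $\T^d$, and put $U_tf=(f_i\circ\varphi_t^i)_i$. For $f\in C^2$,
\[
\tfrac d{dt}U_{-t}PU_tf=U_{-t}(PD-DP)U_tf=0,
\]
so $U_t$ commutes with $P$. Proposition~\ref{prop:rigid}(a) gives $\|U_{-t}E_rU_t-E_r\|_\HS^2=o(r^{d/2})$.

The operator $U_{-t}AU_t$ is diagonal and of second order, with continuous coefficients. The symbol of $h^2U_{-t}AU_t$ is $\diag(\alpha_i^t)$, where
\[
\alpha_i^t(\varphi_t^i(x),\xi)=\alpha_i\bigl(x,d\varphi_t^i(x)^\top\xi\bigr).
\]
Applying \eqref{eq:quasi} to $U_t(\gamma^h_{x,\xi}e_i)$ shows that $U_{-t}E_rU_t$ has symbol $\diag(\one_{\{\alpha_i^t<1\}})$. By \eqref{eq:fatou}, $\alpha_i^t=\alpha_i$. Hence $\varphi_t^i$ is an isometry of the Riemannian metric $a_i^{-1}$.

\emph{Step 4: the isometries are trivial.}
Put $\bar b=\sum_i\int b_i\varpi_i$. By the Fredholm alternative and elliptic regularity, there are periodic $C^2$ maps $\chi_i:\R^d\to\R^d$ such that $u_i(x)=x+\chi_i(x)$ solves $(\cL u)_i=\bar b$ coordinatewise. It\^o's formula gives $Pu=u+\Delta\bar b$, where $P$ now acts through its kernel on $\R^d$.

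Construct $\tilde u=x+\tilde\chi$ from the second model, with mean drift $\bar b'$. By \eqref{eq:same},
\[
(P-1)(\chi-\tilde\chi)=\Delta(\bar b-\bar b').
\]
Integration against $\varpi$ gives $\bar b=\bar b'$, and ergodicity shows that $\chi-\tilde\chi$ is constant in $(x,i)$. Therefore $Du=0$, that is, $du_i(x)v_i(x)=0$ for all $x$ and $i$.

The map $u_i$ has degree one on $\T^d$, so $\int_{\T^d}\det du_i=1$. Thus $du_i$ is invertible on a nonempty open set, and $v_i$ vanishes there. An isometry of a connected manifold that fixes an open set pointwise is the identity. Hence $v_i\equiv0$.
\end{proof}

\section{Fixed-mesh recovery of the primitive coefficients}\label{sec:est}

Fix a noninteger $s>2$ and a constant $K>1$. Let $\Theta_m$ be the set of periodic $m$-regime models with
\[
\|a_i\|_{C^{s+2}},\ \|b_i\|_{C^{s+1}},\ \|q_{ij}\|_{C^s}\le K,\qquad a_i\ge K^{-1}I,\qquad q_{ij}\ge K^{-1}\quad(i\ne j).
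\]
With this grading, the coefficients of both $\cL$ and $\cL^*$ are bounded in $C^s$. The set $\Theta_m$ is compact for the $L^2$ distance between coefficients, and neighborhoods refer to this distance. Let $\dist(\vt,\vt')$ be the minimum of this distance over relabelings.

The estimates in (P1) and (P2) are uniform over $\Theta_m$. Schauder theory \cite{Fr,Lu} and Duhamel's formula add the following.
\begin{enumerate}[label=(P\arabic*),start=3,leftmargin=2.8em]
\item Uniformly over $\Theta_m$, the operators $P_t$ and $P_t^*$ are bounded on $C^{s+2}$ for $0\le t\le\Delta$. The operators $P_t$, $P_t^*$, and $P_{[\eta]}$ are uniformly bounded from $\cH$ to $C^{s+2}$ for fixed $t>0$ and bounded $\eta$. They are strongly continuous in $\vt$ on $\cH$, and $\varpi$ is continuous in $\vt$.
\end{enumerate}

\subsection{Observable moments and the estimator}
A \emph{past word} is a finite sequence $v=(g_1,\dots,g_k)$ of characters of $\T^d$. A \emph{future word} is a finite sequence $w=((\eta_1,g_1'),\dots,(\eta_{k'},g'_{k'}))$, where the $g_l'$ are characters and $\eta_l\in\mathbb Q^d\cap[0,2\pi)^d$. It is \emph{plain} if all $\eta_l$ vanish. Empty words are allowed. Put
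\[
\psi_v=P^*g_1\cdots P^*g_k\varpi,\qquad
\phi_w=P_{[\eta_1]}g_1'\cdots P_{[\eta_{k'}]}g'_{k'}\one,\qquad
T_{vw}=\psi_v^\top\phi_w .
\]
The vectors $\psi_v$ and $\phi_w$ are indexed by the hidden regime. The scalar function $T_{vw}$ is observable: for every character $g$ and every integer $t\ge k$,
\begin{equation}\label{eq:moment}
\int_{\T^d}g\,T_{vw}=\E\Bigl[g(Y_t)\prod_{l=1}^kg_l(Y_{t-l})\prod_{l=1}^{k'}e^{\ii\eta_l\cdot(Y_{t+l}-Y_{t+l-1})}g_l'(Y_{t+l})\Bigr].
\end{equation}
Componentwise, $|\phi_w|\le1$ and $|\psi_v|\le\varpi$. By (P3), the functions $\phi_w$, $\psi_v$, and $T_{vw}$ are therefore bounded in $C^{s+2}$, uniformly in $v$, $w$, and $\vt\in\Theta_m$. By interpolation, each depends continuously on $\vt$ in $C^2$.

List all pairs $(v,w)$, with repetitions allowed, so that the $l$th pair involves at most $l$ consecutive observations. Write $T(\vt)=(T_l)_{l\ge1}$ for the resulting sequence, and put
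\[
\|T\|_*^2=\sum_{l\ge1}2^{-l}\|T_l\|_{H^2}^2 .
\]
The map $\vt\mapsto T(\vt)$ is continuous and invariant under relabeling. By \eqref{eq:moment}, it determines the law of $(Y_k)$, since the available frequencies for the increments are dense.

Put $\epsilon_n=n^{-s/(2s+d+4)}$ and $J=\lceil n^{1/(2s+d+4)}\rceil$. For $l\le n/2$, let $\widehat T_l$ be the trigonometric polynomial of degree $J$ whose Fourier coefficients are the empirical versions of \eqref{eq:moment}, averaged over all available $t$. For $l>n/2$, put $\widehat T_l=0$.

\begin{definition}[Minimum-distance estimator]
For $k\ge1$, let $\widehat\vt_{n,k}$ be a measurable minimizer of $\|\widehat T-T(\vt)\|_*$ over $\vt\in\Theta_k$. Let $\widehat m_n$ be the least $k$ for which this minimum is at most $\epsilon_n^{1/2}$, with $\widehat m_n=1$ if there is no such $k$.
\end{definition}

\begin{lemma}[Moment estimation]\label{lem:moment}
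One has $\sup_{\vt\in\Theta_m}\E_\vt\|\widehat T-T(\vt)\|_*^2\lesssim\epsilon_n^2$.
\end{lemma}

\begin{proof}
For $l\le n/2$, each empirical coefficient averages at least $n/2$ variables of modulus one. By (P2), the covariance of two of them decays exponentially in the gap between their observation windows. The average is thus unbiased, with variance $O(l/n)$. Since $T_l$ is bounded in $C^{s+2}$,
\[
\E\|\widehat T_l-T_l\|_{H^2}^2\lesssim lJ^{d+4}/n+J^{-2s}\lesssim l\epsilon_n^2 .
\]
Sum against $2^{-l}$. The indices $l>n/2$ contribute $O(2^{-n/2})$.
\end{proof}

\subsection{Lipschitz stability}
Fix $\vt_0\in\Theta_m$ satisfying Assumption~\ref{A2}. For a matrix differential operator $Z$ of order at most two, let $|Z|$ be the $L^2$ norm of its coefficients in nondivergence form.

A finite family $\mathcal F\subset C^2(\T^d;\mathbb C^m)$ is \emph{full} if, at every $x$, the vectors $(\partial^\beta f_i(x))_{|\beta|\le2,\,i\in S}$, $f\in\mathcal F$, span the space of all such vectors. The matrix they form then has a bounded right inverse, so
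\begin{equation}\label{eq:full}
|Z|\lesssim\sum_{f\in\mathcal F}\|Zf\| .
\end{equation}

\begin{lemma}[Full families]\label{lem:full}
At $\vt_0$, each of the following sets contains a full family: the $\phi_w$ with $w$ plain; the $\psi_v$; and $V_{r_0}$, for some $r_0$ that does not depend on $\Delta$.
\end{lemma}

\begin{proof}
Suppose $\mathcal D$ spans a dense subspace of $\cH$, and let $t>0$. By (P1) and (P3), the $C^2$ closure of the span of $P_t\mathcal D$ contains $P_u\cH$ for every $u\in(0,t)$. It thus contains every smooth function. By compactness of $\T^d$, the set $P_t\mathcal D$ contains a full family. The same holds for $P_t^*\mathcal D$.

The functions $g\phi_w$, with $g$ a character and $w$ plain, have as closed span a $P$-invariant module containing $\one$. By Corollary~\ref{cor:module} and Assumption~\ref{A2}, this module is stable under the coordinate projections. It therefore equals $\cH$. Since each $Pg\phi_w$ is again a function $\phi_{w'}$ with $w'$ plain, the first claim follows.

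The second claim follows in the same way from $P^*$ and $\varpi>0$. For the third, take $t=1$ and $\mathcal D=\bigcup_rV_r$, which is dense by Lemma~\ref{lem:keldysh}.
\end{proof}

Fix such an $r_0$, and define the set of \emph{resonant meshes}
\[
\mathcal R(\vt_0)=\{\Delta>0:\ e^{\Delta\lambda}=e^{\Delta\lambda'}\text{ for two distinct eigenvalues of }\cL|_{V_{r_0}}\}.
\]
It is a finite union of progressions $\{c,2c,3c,\dots\}$, and it is empty when $\cL$ has real spectrum.

\begin{lemma}[Injectivity of the linearized exponential]\label{lem:linear}
Let $\Delta\notin\mathcal R(\vt_0)$ and $|Z|<\infty$. If $\int_0^\Delta P_{\Delta-t}ZP_tu\,dt=0$ for all $u\in V_{r_0}$, then $Z=0$.
\end{lemma}

\begin{proof}
Choose a basis $(u_k)$ of $V_{r_0}$ in which $\cL$ is upper triangular. Suppose $Zu_j=0$ for $j<k$, and put $f=Zu_k$. Then $ZP_tu_k=e^{\lambda t}f$ for an eigenvalue $\lambda$ with $\re\lambda\ge-r_0$. The hypothesis becomes $\int_0^\Delta e^{-\lambda t}P_tf\,dt=0$. Applying $\cL-\lambda$ shows that $t\mapsto e^{-\lambda t}P_tf$ is $\Delta$-periodic. Its zeroth Fourier coefficient vanishes. For $l\ne0$, its $l$th coefficient lies in $\ker(\cL-\lambda-2\pi\ii l/\Delta)$, which is trivial by nonresonance. Hence $f=0$. By induction $Z$ vanishes on $V_{r_0}$, and \eqref{eq:full} applies.
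\end{proof}

\begin{lemma}[Perturbation bounds]\label{lem:pert}
For $\vt,\vt'\in\Theta_m$, put $\delta=|\cL'-\cL|+|\cL'^*-\cL^*|$, where primes refer to $\vt'$. For each plain word $w$,
\[
\|\phi_w'-\phi_w\|_{H^2}+\|\cL'\phi_w'-\cL\phi_w\|_{H^2}\le C_w\delta .
\]
The same bound holds for each $\psi_v$, with the adjoint generators.
\end{lemma}

\begin{proof}
For complex $z$ with $|z-\Delta|\le\Delta/2$,
\[
P_z'-P_z=z\int_0^1P'_{(1-t)z}(\cL'-\cL)P_{tz}\,dt .
\]
For $t\ge1/2$, the operator $P_{tz}$ is uniformly bounded from $\cH$ to $C^2$, so the integrand has norm $O(\delta)$ on $\cH$. For $t\le1/2$, the same argument applies to its adjoint. By Cauchy's estimate, $O_k=\cL'^kP'-\cL^kP$ has norm $O(\delta)$ for $k=0,1,2$. The identity
\[
\cL'O_k=O_{k+1}-(\cL'-\cL)\cL^kP
\]
and (P1) show that $O_0$ and $O_1$ have norm $O(\delta)$ from $\cH$ to $H^2$. The first assertion follows by induction on the length of $w$, using
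\[
\cL'^kP'g\phi'-\cL^kPg\phi=O_kg\phi+\cL'^kP'g(\phi'-\phi),\qquad k=0,1.
\]
The adjoint argument is the same once we know that $\|\varpi'-\varpi\|\lesssim\delta$, because $\varpi=P^*\varpi$. This bound follows from
\[
\varpi'-\varpi=\sum_{j\ge0}(P'^*)^j(P'^*-P^*)\varpi
\]
and the uniform exponential decay of $(P'^*)^j$ on functions of total integral zero.
\end{proof}

\begin{proposition}[Lipschitz stability]\label{prop:stable}
If $\Delta\notin\mathcal R(\vt_0)$, there are a neighborhood $\cU$ of $\vt_0$ in $\Theta_m$ and a constant $C$ such that
\[
\dist(\vt,\vt')\le C\|T(\vt)-T(\vt')\|_*,\qquad\vt\in\cU,\ \vt'\in\Theta_m .
\]
\end{proposition}

\begin{proof}
Otherwise there are $\vt_n\to\vt_0$ and $\vt_n'$ with $n\|T(\vt_n)-T(\vt_n')\|_*<\dist(\vt_n,\vt_n')$. By compactness and Theorem~\ref{thm:ident}, we may relabel and pass to a subsequence so that $\vt_n'\to\vt_0$. Let $\delta_n>0$ be as in Lemma~\ref{lem:pert}, and put
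\[
N_n=\frac{\cL_n'-\cL_n}{\delta_n},\qquad
\dot\phi_{w,n}=\frac{\phi_{w,n}'-\phi_{w,n}}{\delta_n},\qquad
\dot\psi_{v,n}=\frac{\psi_{v,n}'-\psi_{v,n}}{\delta_n}.
\]
Only plain words $w$ are used below. Semigroups, coefficients, and word functions without the index $n$ refer to $\vt_0$. We have $|N_n|+|N_n^*|=1$, and $\dot\phi_{w,n}$ and $\dot\psi_{v,n}$ are bounded in $H^2$. Since $\dist(\vt_n,\vt_n')\lesssim\delta_n$, for every $v$ and $w$,
\begin{equation}\label{eq:small}
\psi_{v,n}'^{\top}\dot\phi_{w,n}+\dot\psi_{v,n}^\top\phi_{w,n}\to0\quad\text{in }H^2 .
\end{equation}
We will show that $|N_n|+|N_n^*|\to0$.

\emph{Step 1: a matrix field accounts for both perturbations.}
Choose full families of the $\psi_v$ and of the $\phi_w$ at $\vt_0$. Let $\Psi_n'$ and $\dot\Psi_n$ have the columns $\psi'_{v,n}$ and $\dot\psi_{v,n}$, with $v$ in the first family. For large $n$, the matrix $\Psi_n'^\top$ has a left inverse $\Xi_n$ that is bounded in $C^2$. Thus the $m\times m$ field $G_n=-\Xi_n\dot\Psi_n^\top$ is bounded in $H^2$. For all $v$ and $w$,
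\begin{equation}\label{eq:gauge}
\dot\phi_{w,n}=G_n\phi_{w,n}+o(1),\qquad
\dot\psi_{v,n}=-G_n^\top\psi_{v,n}'+o(1)\qquad\text{in }H^2 .
\end{equation}
The first relation follows by applying $\Xi_n$ to \eqref{eq:small}. For the second, insert the first into \eqref{eq:small} and use a right inverse of the matrix formed by the second family. The empty word gives $G_n\one\to0$ in $H^2$.

\emph{Step 2: the weak limits vanish.}
Along a subsequence, $G_n\rightharpoonup G$ in $H^2$, and the coefficients of $N_n$ converge weakly in $L^2$ to those of an operator $N$. Let $f=g\phi_w$ with $g$ a character, and let $w'$ be the word with $\phi_{w'}=Pg\phi_w$. Duhamel's formula gives
\[
\dot\phi_{w',n}=\int_0^\Delta P'_{n,\Delta-t}N_nP_{n,t}(g\phi_{w,n})\,dt+P_n'(g\dot\phi_{w,n}).
\]
By (P3), $P_{n,t}(g\phi_{w,n})\to P_tf$ boundedly in $C^2$, and the adjoint semigroups converge strongly. Taking weak limits in $\cH$ and using \eqref{eq:gauge}, we obtain
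\[
GPf=\int_0^\Delta P_{\Delta-t}NP_tf\,dt+PGf .
\]
On the other hand, differentiating $P_{\Delta-t}GP_tf$ gives
\[
GPf-PGf=\int_0^\Delta P_{\Delta-t}[G,\cL]P_tf\,dt .
\]
Hence $Z=N-[G,\cL]$, which has $L^2$ coefficients, satisfies $\int_0^\Delta P_{\Delta-t}ZP_tf\,dt=0$.

This identity holds in particular for every $f=Pg\phi_w$. The functions $g\phi_w$ span a dense subspace, and $P:\cH\to C^2$ is bounded. So the identity extends to $P\cH$, which contains $V_{r_0}$. Lemma~\ref{lem:linear} gives $N=[G,\cL]$.

For $i\ne j$, the entry $N_{ij}$ has order zero, while $[G,\cL]_{ij}$ has second-order part $\frac12G_{ij}(a_j-a_i):\nabla^2$. By Assumption~\ref{A2}, $G$ is diagonal. Since $G\one=0$, we conclude that $G=0$ and $N=0$. The coefficients of $N_n^*$ are bounded in $L^2$ and tend to zero as distributions, so they also converge weakly to zero.

\emph{Step 3: the convergence is strong.}
By Lemma~\ref{lem:pert}, the functions
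\[
\cL_n'\dot\phi_{w,n}+N_n\phi_{w,n}\qquad\text{and}\qquad\cL_n'^*\dot\psi_{v,n}+N_n^*\psi_{v,n}
\]
are bounded in $H^2$. By Step~2 and \eqref{eq:gauge}, they converge weakly to zero. By Rellich's theorem they converge to zero in $L^2$, and also $G_n\to0$ in $H^1$. Define two matrix fields by
\[
(\Gamma_n)_{ij}=\tfrac12a_i:\nabla^2(G_n)_{ij},\qquad(\Gamma_n^\dagger)_{ji}=\tfrac12a_j:\nabla^2(G_n)_{ij}.
\]
Substitute \eqref{eq:gauge} in the two functions above. Terms with at most one derivative of $G_n$ tend to zero, which leaves
\[
(N_n+\Gamma_n)\phi_w\to0,\qquad(N_n^*-\Gamma_n^\dagger)\psi_v\to0\qquad\text{in }L^2 .
\]
By \eqref{eq:full},
\begin{equation}\label{eq:twosided}
|N_n+\Gamma_n|+|N_n^*-\Gamma_n^\dagger|\to0 .
\end{equation}
For $i\ne j$, the entries $(N_n)_{ij}$ and $(N_n^*)_{ji}$ are the same function, namely the normalized difference of the intensities $q_{ij}$. Subtracting the corresponding entries in \eqref{eq:twosided} eliminates it:
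\[
(a_i+a_j):\nabla^2(G_n)_{ij}\to0\quad\text{in }L^2 .
\]
The operator on the left is elliptic, so $(G_n)_{ij}\to0$ in $H^2$. The diagonal entries follow from $G_n\one\to0$. Thus $\Gamma_n$ and $\Gamma_n^\dagger$ tend to zero in $L^2$, and \eqref{eq:twosided} contradicts $|N_n|+|N_n^*|=1$.
\end{proof}

\subsection{Convergence rate and optimality}

\begin{theorem}[Fixed-mesh recovery from positions]\label{thm:upper}
Let $\vt_0\in\Theta_m$ satisfy Assumption~\ref{A2}, and let $\Delta>0$. There is a neighborhood $\cU$ of $\vt_0$ in $\Theta_m$ with the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item One has $\sup_{\vt\in\cU}\Pp_\vt(\widehat m_n\ne m)\lesssim\epsilon_n$, and $\dist(\widehat\vt_{n,m},\vt_0)\to0$ in $\Pp_{\vt_0}$-probability.
\item If $\Delta\notin\mathcal R(\vt_0)$, then
\[
\sup_{\vt\in\cU}\E_\vt\dist(\widehat\vt_{n,m},\vt)^2\lesssim n^{-2s/(2s+d+4)} .
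\]
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:ident}, the compact set $\bigcup_{k<m}T(\Theta_k)$ does not contain $T(\vt_0)$. It therefore has positive distance from $T(\cU)$ when $\cU$ is small. For large $n$ and $\vt\in\cU$, the event $\|\widehat T-T(\vt)\|_*\le\epsilon_n^{1/2}$ thus implies $\widehat m_n=m$. By Lemma~\ref{lem:moment}, its complement has probability $O(\epsilon_n)$.

By the definition of the estimator,
\[
\|T(\widehat\vt_{n,m})-T(\vt)\|_*\le2\|\widehat T-T(\vt)\|_* .
\]
Consistency follows from Lemma~\ref{lem:moment}, compactness, and Theorem~\ref{thm:ident}. Part (ii) follows from Lemma~\ref{lem:moment} and Proposition~\ref{prop:stable}.
\end{proof}

\begin{theorem}[Local minimax lower bound with observed regimes]\label{thm:lower}
Let $m\ge2$ and $\Delta>0$. Let $\cU$ be any neighborhood in $\Theta_m$ of a model $\vt_0$ satisfying Assumption~\ref{A2}. Then
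\[
\liminf_{n\to\infty}\ n^{2s/(2s+d+4)}\inf_{\widehat q}\sup_{\vt\in\cU}\E_\vt\|\widehat q-q_{12}\|_{L^2}^2>0,
\]
where the infimum is over all estimators based on $(Y_k,\Lambda_{k\Delta})_{0\le k\le n}$. The same bound holds for estimating $\vt$ under the loss $\dist^2$.
\end{theorem}

\begin{proof}
Mollify $\vt_0$, and replace $q_{12}$ by a nearby convex combination with the constant $1$. This gives a $C^\infty$ model $\vt_*$ in the interior of $\cU$ with $\|q_{12}\|_{C^s}<K$, $\min q_{12}>K^{-1}$, and $a_i\not\equiv a_j$ for $i\ne j$. Let $p_t$ be its kernel.

Fix a nonzero $\kappa_0\in C_c^\infty((0,1)^d)$ and a small $c_0>0$. For a binary vector $\omega$ indexed by $k\in\{0,\dots,J-1\}^d$, define periodic functions by
\[
\kappa_\omega(x)=c_0J^{-s-2}\sum_k\omega_k\kappa_0(Jx-k),\quad x\in[0,1)^d,\qquad\zeta_\omega=\partial_1^2\kappa_\omega .
\]
Let $\vt_\omega$ be $\vt_*$ with $q_{12}$ replaced by $q_{12}+\zeta_\omega$. We have $\|\zeta_\omega\|_{C^s}\lesssim c_0$ and $\|\zeta_\omega\|_\infty\lesssim c_0J^{-s}$, so $\vt_\omega\in\cU$ for small $c_0$ and large $n$. By the Varshamov--Gilbert bound \cite[Lemma~2.9]{Ts}, there are at least $2^{J^d/8}$ vectors $\omega$, including zero, for which the $\zeta_\omega$ are pairwise at $L^2$ distance $\gtrsim c_0J^{-s}$. Since $a_i\not\equiv a_j$, the same separation holds in $\dist$ for large $n$.

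On $[0,\Delta]$ and from any initial state, the likelihood ratio of the full path under $\vt_\omega$ relative to $\vt_*$ is
\[
\exp\Bigl(-\int_0^\Delta\zeta_\omega(X_t)\one_{\{\Lambda_t=1\}}dt\Bigr)\prod_{t:\,1\to2}\Bigl(1+\frac{\zeta_\omega}{q_{12}}(X_t)\Bigr).
\]
The product runs over the jumps from $1$ to $2$, whose number is dominated by a Poisson variable. Uniformly in the initial state, the ratio therefore equals
\[
1+\sum_{t:\,1\to2}\frac{\zeta_\omega}{q_{12}}(X_t)-\int_0^\Delta\zeta_\omega(X_t)\one_{\{\Lambda_t=1\}}dt+O_{L^2}(\|\zeta_\omega\|_\infty^2).
\]
Condition on $(X_\Delta,\Lambda_\Delta)$. By the compensation formula, the term linear in $\zeta_\omega$ becomes $\dot p^{ij}/p_\Delta^{ij}$, with $\dot p$ as in Lemma~\ref{lem:info}. That lemma and $s>2$ yield
\[
\sum_{i,j}\int_{[0,1]^d}\int_{\R^d}\frac{(p_{\omega,\Delta}^{ij}-p_\Delta^{ij})^2}{p_\Delta^{ij}}\,dy\,dx
\lesssim\|\kappa_\omega\|_{L^2}^2+\|\zeta_\omega\|_\infty^4\lesssim c_0^2J^{-2s-4}.
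\]
The invariant densities are uniformly bounded above and below. By the chain rule, the Kullback--Leibler divergence of the observed Markov chain under $\vt_\omega$ from its law under $\vt_*$ is at most
\[
C+Cnc_0^2J^{-2s-4}\le C+Cc_0^2J^d .
\]
For small $c_0$ and large $n$, this is less than one sixteenth of the logarithm of the number of alternatives. The multiple-testing bound \cite[Theorem~2.5]{Ts} then shows that every estimator errs by at least half the separation, under some alternative, with probability bounded away from zero. Since $J^{-s}\asymp\epsilon_n$, both assertions follow.
\end{proof}

\section{Two-regime examples}\label{sec:ex}

\subsection{A common diffusion matrix}
Assumption~\ref{A2} cannot be replaced by distinctness of the drifts, even for a continuous record of $X$. The construction uses intertwining, in the spirit of \cite{RP}.

Let $a_1=a_2=I$ and $b_i=\nabla\log u_i$, where $u_1,u_2$ are smooth, positive, periodic, and not proportional. Let the intensities be smooth, periodic, and positive. With $U=\diag(u_1,u_2)$, we have $U\cL U^{-1}=\frac12\sum_k\partial_k^2+V$, where the matrix field $V$ has positive off-diagonal entries. For small $\varepsilon>0$, put
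\[
M=\begin{pmatrix}1&\varepsilon\\0&1\end{pmatrix},\qquad\tilde U=\diag(u_1+\varepsilon u_2,u_2),\qquad G=\tilde U^{-1}MU .
\]
Then $G\one=\one$, and
\[
G\cL G^{-1}=\tilde U^{-1}\Bigl(\tfrac12\sum_k\partial_k^2+MVM^{-1}\Bigr)\tilde U
\]
is a switching generator with positive intensities. Its drifts are $\nabla\log(u_1+\varepsilon u_2)$ and $\nabla\log u_2$, and its invariant density is $(G^\top)^{-1}\varpi$. Since $G$ commutes with scalar multipliers, it cancels from every finite-dimensional distribution of $X$. As $\varepsilon$ varies, we obtain a continuum of different models with the same position process.

\subsection{Linearly growing drift}
Theorem~\ref{thm:ident} does not extend to the whole class of ergodic models with linearly growing drift considered in \cite{C1}. Following the rotational aliasing of \cite{Ph}, identify $\R^2$ with $\mathbb C$, take constant positive intensities and scalars $0<\sigma_1<\sigma_2$, and let
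\[
dX_t=(-1+\ii\theta)X_t\,dt+\sigma_{\Lambda_t}dW_t .
\]
The process $e^{-\ii\theta t}X_t$ solves the same equation with $\theta=0$ and a rotated Wiener process. Hence $\theta=0$ and $\theta=2\pi/\Delta$ give the same blocks.

\section{Discussion}\label{sec:disc}

When the regimes have distinct diffusion matrices, positions at one fixed mesh determine the blocks of \cite{C1}, the generator, and hence every block-generator coefficient. Fixing the mesh turns the estimation of the intensities into an inverse problem of degree two, which accounts for the term $4$ in the rate. At nonresonant meshes, hiding the regimes causes no further loss in rate.

The results have the following limits. Periodicity supplies discrete spectrum, and we do not treat bounded nonperiodic coefficients. At resonant meshes we prove identification and consistency, but no rate. The lower bound concerns the intensities and the joint loss; the smoother functions $a_i$ and $b_i$ may admit faster rates separately. The estimator uses $s$ and $K$, and we make no claim about its computational cost. Finally, for regimes that share a diffusion matrix, Theorem~\ref{thm:spot} still applies, but we do not classify the identifiable models.

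\appendix
\section{Auxiliary spectral and information results}

\subsection{Keldysh's theorem}
The following statement combines the completeness and eigenvalue theorems in \cite[Ch.~V, \S\S10--11]{GK}. We apply it with $A+B=-\cL$ and with $A+B=-\cL^*$. In both cases $B$ has order one, so $BA^{-1}$ is compact.

\begin{lemma}[Keldysh]\label{lem:keldysh}
Let $A\ge1$ be self-adjoint with discrete spectrum and eigenvalue counting function asymptotic to $cr^\gamma$, where $c,\gamma>0$. Suppose $BA^{-1}$ is compact. Then $A+B$ has discrete spectrum, and its generalized eigenvectors span a dense subspace. The arguments of its eigenvalues tend to zero. The number of eigenvalues of modulus at most $r$, counted with algebraic multiplicity, is asymptotic to $cr^\gamma$.
\end{lemma}

\subsection{A one-step information bound}
The Gaussian upper and lower bounds for $p_t$ have different constants, so they do not directly control the tails in the next lemma. We compare the kernel with itself at a slightly later time, and then remove the delay by analyticity.

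\begin{lemma}[Information for an intensity]\label{lem:info}
Suppose Assumption~\ref{A1} holds with $C^\infty$ coefficients and $m\ge2$. Put $\mathsf E=e_1(e_2-e_1)^\top$. For a smooth periodic $\kappa$ and $\zeta=\partial_1^2\kappa$, define
\[
\dot p(x,y)=\int_0^\Delta\int_{\R^d}p_t(x,z)\,\zeta(z)\mathsf E\,p_{\Delta-t}(z,y)\,dz\,dt .
\]
Then, with $C$ independent of $\kappa$,
\[
\sum_{i,j}\int_{[0,1]^d}\int_{\R^d}\frac{\dot p^{ij}(x,y)^2}{p_\Delta^{ij}(x,y)}\,dy\,dx\le C\|\kappa\|_{L^2(\T^d)}^2 .
\]
\end{lemma}

\begin{proof}
In this proof the semigroups act on $L^2(\R^d;\mathbb C^m)$. There too they are holomorphic in $\re t>0$, and their generators have domain $H^2$. For $l\in\mathbb Z^d$, put
\[
\square_l=l+[0,1]^d,\qquad\square_l^+=l+[-1,2]^d,\qquad\pi_t(l)=\min_{i,j}\min_{\square_0\times\square_l}p_t^{ij}>0 .
\]
Periodicity and the Chapman--Kolmogorov equation give
\begin{equation}\label{eq:conv}
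\sum_l\pi_t(l)\pi_{t'}(k-l)\le\pi_{t+t'}(k).
\end{equation}
Let $\varepsilon\in(0,\Delta/4)$, to be chosen in Step~3.

\emph{Step 1: local estimates.}
Let $0<u\le t-\varepsilon$ and $t\le2\Delta$. Write $P_t=P_{(t-u)/2}P_uP_{(t-u)/2}$. The two outer kernels are bounded below at bounded distances, so
\[
\|p_u\|_{L^1(\square_0^+\times\square_l^+)}\le C_\varepsilon\pi_t(l).
\]
The sum of the backward and forward equations is a uniformly parabolic, weakly coupled system for $p_u$ in the variables $(x,y)$, with smooth periodic coefficients. If $|l|_\infty\ge4$, the kernel extended by zero to $u\le0$ still solves this system on $\square_0^+\times\square_l^+$. Interior estimates therefore give
\begin{equation}\label{eq:local}
\|p_u\|_{C^2(\square_0\times\square_l)}+\|\partial_up_u\|_{C^2(\square_0\times\square_l)}\le C_\varepsilon\pi_t(l)
\quad\text{if }u\ge\Delta/2\text{ or }|l|_\infty\ge4 .
\end{equation}

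\emph{Step 2: a gain of two derivatives.}
Let $\dot p_1$ be the part of $\dot p$ coming from $t\le\Delta/2$. Take $f\in L^2(\square_0;\R^m)$ of norm one, and put $I_t=\int_0^tP_u^*f\,du$. For $t\le\Delta/2$,
\[
\|I_t\|_{H^2(\square_l)}\le C_\varepsilon\pi_{t+\varepsilon}(l).
\]
For $|l|_\infty\ge4$ this follows from \eqref{eq:local}. For the finitely many other $l$, it follows from $\cL^*I_t=P_t^*f-f$ and the positive lower bound on $\pi_{t+\varepsilon}(l)$.

Fix $y\in\square_k$. Integration by parts in $t$ gives $\int f(x)^\top\dot p_1(x,y)\,dx=\int_{\R^d}\zeta\,\Gamma$, where
\[
\Gamma(z)=I_{\Delta/2}(z)^\top\mathsf E\,p_{\Delta/2}(z,y)+\int_0^{\Delta/2}I_t(z)^\top\mathsf E\,\partial_up_u(z,y)\big|_{u=\Delta-t}\,dt .
\]
By \eqref{eq:local} and \eqref{eq:conv}, $\sum_l\|\Gamma\|_{H^2(\square_l)}\le C_\varepsilon\pi_{\Delta+2\varepsilon}(k)$. Since $\int\zeta\,\Gamma=\int\kappa\,\partial_1^2\Gamma$, we obtain
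\[
\|\dot p_1(\cdot,y)\|_{L^2(\square_0)}\le C_\varepsilon\|\kappa\|_{L^2(\T^d)}\pi_{\Delta+2\varepsilon}(k).
\]
The part $t\ge\Delta/2$ is treated in the same way, exchanging $x$ with $y$ and $\cL^*$ with $\cL$. Hence
\begin{equation}\label{eq:cell}
\|\dot p\|_{L^2(\square_0\times\square_k)}\le C_\varepsilon\|\kappa\|_{L^2(\T^d)}\pi_{\Delta+2\varepsilon}(k).
\end{equation}

\emph{Step 3: removal of the delay.}
Fix $(x,y)\in\square_0\times\square_k$. Writing $P_t=P_{\Delta/16}P_{t-\Delta/8}P_{\Delta/16}$ shows that $t\mapsto p_t^{ij}(x,y)$ is holomorphic on the disc $|t-\Delta|<3\Delta/4$, and bounded there uniformly in $x$ and $y$. By \eqref{eq:local}, it is at most $C_\varepsilon\pi_\Delta(k)$ on the segment $[\Delta/2,\Delta-\varepsilon]$.

In the slit disc, the harmonic measure of this segment seen from $\Delta+2\varepsilon$ tends to one as $\varepsilon\downarrow0$. Fix $\varepsilon$ so that it is at least $3/4$. The two-constants theorem \cite[Ch.~4]{Ra} gives
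\[
\pi_{\Delta+2\varepsilon}(k)\le C\pi_\Delta(k)^{3/4}.
\]
By \eqref{eq:cell}, the integral in the lemma is at most $C\|\kappa\|_{L^2(\T^d)}^2\sum_k\pi_\Delta(k)^{1/2}$. The sum is finite by the Gaussian upper bound.
\end{proof}

\end{document}
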